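# Minimax Regret of Cost-Constrained Treatment Rules Learned with an Instrument of Uneven Strength

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how well a limited treatment budget can be spent when the treatment effect must be learned through an instrumental variable. The setting is that of Toth and van der Laan (2018). The effect $m(W)$ varies with covariates $W$, a rule $d(V)$ may use only a subset $V$ of them, and expected cost is capped. Those authors derived the optimal rule and an estimator of its mean outcome, and examined by simulation how much is lost when the rule is estimated. We determine the smallest worst-case loss that any method can achieve, the minimax regret.

Throughout, treatment and outcome are bounded, the covariate distribution is known, and $m$ lies in a ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel. No margin condition is imposed. There are two general results, both finite-sample and with universal constants.

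1. For **every class of rules**, and hence every budget and cost function, one geometric quantity gives the minimax regret up to a factor $\log n$ and an additive $(\log n)/n$ (Theorem 1).
2. For the class of all rules that meet a cost constraint, a convex program gives the minimax regret up to factors depending only on the radius of the ball and the affordable fraction of treatment (Theorem 2).

**Instruments of uneven strength.** The instrument may be weak or useless in parts of the population, and may push different patients in opposite directions. Our lower bounds hold for learners who know the first stage exactly. Our procedures need only its direction and a pointwise lower bound on its strength, and they match when that bound is right up to a constant factor. In Sobolev models, both inputs can be learned if the first stage is smooth and has no zero of infinite order (Theorem 4).

**Rules based on a subset of covariates.** Whether a weak instrument matters depends on $V$. Take uniform covariates, an effect of integer Sobolev order $s>\dim(W)/2$, and $p=\dim V\ge1$. Perfect compliance gives regret $n^{-s/(2s+p)}$. Theorem 3 identifies the inverse moments of instrument strength that govern whether this rate survives. For example, let the first stage cross zero linearly along one covariate. If $V$ contains that covariate, the rate is unchanged. If $V$ omits it, the rate slows to $n^{-(2s+1)/(4s+2p+4)}$.

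## 2 Prior Work

Luedtke and van der Laan (2016), Toth and van der Laan (2018), and Qiu et al. (2021, 2022) estimate optimal values under resource constraints. They require the regret of the estimated rule to be negligible. Cui and Tchetgen Tchetgen (2021) identify optimal rules with an instrument. Kitagawa and Tetenov (2018) and Athey and Wager (2021) give minimax regret rates for Vapnik–Chervonenkis classes, the latter allowing instruments with well-behaved scores. Kennedy et al. (2024) give minimax rates for conditional effects under strong overlap. Lin and Syrgkanis (2026) obtain local policy improvements from poor instruments. We know of no earlier characterization of minimax regret for an arbitrary class of rules and an arbitrary strength profile, even without confounding.

The closest results concern estimation. Donoho (1994) characterizes the risk for one linear functional by a modulus of continuity. Mou et al. (2023) attain such a modulus over RKHS balls without overlap, for unconfounded treatments. Juditsky and Nemirovski (2018) show that linear estimates are optimal up to logarithms in a broad class of Gaussian inverse problems with a known operator. Our use of a least favorable covariance follows them and Pinsker (1980).

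Three further ideas are borrowed. Lemma 2 adapts averaged stochastic approximation (Polyak and Juditsky 1992; Bach and Moulines 2013). The quantity in Theorem 1 is a localized form of the fractional covering number of Chen et al. (2024), and its lower bound uses their change of measure. Its upper bound chains robust mean estimators, as in Bartl and Mendelson (2025). The new step there is that fractional covers at different information levels can themselves be chained, through their convex hulls.

## 3 Model and Problem

We observe $n\ge2$ iid copies of $(W,Z,A,Y)$ with $A,Y\in[0,1]$. The instrument $Z$ and covariates $W$ take values in standard Borel spaces, and $V$ is a function of $W$.

**Notation.** Let $\Pi=E(A\mid Z,W)$. The *strength* of the instrument is
$$\pi(W)=\operatorname{Var}(\Pi\mid W)^{1/2}.$$
Write $g^V(v)=E\{g(W)\mid V=v\}$. The symbol $P_W$ denotes integration over $W$ with the data held fixed, $\|\cdot\|_2$ is the $L^2(P_W)$ norm, and $|\cdot|$ is the Euclidean norm. Constants $c,C$ are universal until Section 8.

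**Assumptions (A1)–(A3).**

**(A1)** $E(Y\mid Z,W)=m(W)\Pi+\theta(W)$.

**(A2)** $m$ belongs to a given separable RKHS $H$ of measurable functions, and $\|m\|\le M$ for some $M\ge1$. The kernel sections $\varphi_w$, defined by $g(w)=\langle g,\varphi_w\rangle$, satisfy $\|\varphi_w\|\le1$.

**(A3)** The distribution of $W$ is known.

Assumption (A1) is the model of Toth and van der Laan (2018), without their requirement that $\pi>0$. Our procedures do not use $M$.

### 3.1 Parameter of Interest

A rule is a treatment probability $d(V)\in[0,1]$. Under the causal model of Toth and van der Laan, its mean outcome is $E\theta(W)+\Psi(d,m)$, where
$$\Psi(d,m)=E\{d(V)m(W)\}.$$
For a nonempty Borel class $\mathcal D\subset L^2(P_V)$ of rules, let
$$\operatorname{Reg}(d,m)=\sup_{d'\in\mathcal D}\Psi(d',m)-\Psi(d,m).$$

Given a known, integrable incremental cost $c_b(V)>0$ and a budget $K>0$, the cost-constrained class and the affordable fraction are
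$$\mathcal D_K=\{d:E(c_bd)\le K\},\qquad \kappa=\min\{1,K/Ec_b\}.$$

Fix the distribution of $(W,Z,A)$. Our benchmark is
$$\mathcal R_n(\mathcal D)=\inf_{\hat d}\ \sup\ E\operatorname{Reg}(\hat d,m).$$
The infimum is over possibly randomized learners with values in $\mathcal D$ who know that distribution. The supremum is over outcome distributions and effects $m$ satisfying (A1)–(A2).

The intent-to-treat problem is the special case $A=Z$ with $Z$ binary. Then $m$ is the intent-to-treat effect and $\pi^2=\rho(1-\rho)$, where $\rho=\Pr(Z=1\mid W)$.

### 3.2 What the Learner Knows About the Instrument

**(A4)** The learner is given functions $S(Z,W)$ and $\lambda(W)\in[0,1]$. Wherever $\lambda>0$,
$$E(S^2\mid W)\le1,\qquad E(SA\mid W)\ge\lambda(W).$$
In addition, the learner knows that one of the following holds.

- (a) $E(S\mid W)=0$ wherever $\lambda>0$.
- (b) $|E(S\mid W)|\le\lambda/2$ wherever $\lambda>0$, and $\theta\in H$ with $\|\theta\|\le M$.

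In a trial without defiers, $S=Z-\rho(W)$ satisfies (a) with any $0\le\lambda\le\operatorname{Cov}(Z,A\mid W)$. Case (b) allows an inexact instrument propensity. Neither case requires a smooth first stage. A benchmark learner can take $\lambda=\pi$ and $S=\{\Pi-E(A\mid W)\}/\pi$ in case (a).

## 4 Two Measures of Difficulty

For $k\ge1$, define the ellipsoid
$$B_k=\{g\in H:\|g\|^2+(n/k)\|\lambda g\|_2^2\le1\}.$$
When $\lambda=\pi$, these are effects that the sample distinguishes from zero by at most about $k$ units of information.

Let $\varepsilon_k$ be the infimum of those $\varepsilon$ for which some probability $\nu$ on $\mathcal D$ satisfies
$$\nu\{d:\operatorname{Reg}(d,g)\le\varepsilon\}\ge(2/3)^k\quad\text{for every }g\in B_k.\tag{1}$$
Thus $\varepsilon_k$ is the accuracy of a blind guess that need only succeed with probability $(2/3)^k$. The first measure is
$$\Phi_n(\lambda)=\max_{k=1,\dots,n}\varepsilon_k .$$

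Call a finite vector $\mathbf g=(g_1,\dots,g_N)$ of elements of $H$ *admissible* if
$$\sum_j\|g_j\|^2\le1,\qquad n\|\lambda\,x^\top\mathbf g\|_2^2\le|x|^2\quad\text{for all }x\in\mathbb R^N.\tag{2}$$
The second measure is
$$R_n(\lambda)=\sup_{\mathbf g\text{ admissible}}E|\mathbf g^V(V)|.$$
When $V$ is constant, $N=1$ suffices and $R_n$ is the classical modulus for the average effect. In general $R_n$ counts many poorly determined directions at once. Both measures are nonincreasing in $\lambda$.

**Lemma 1.** *Suppose $n\|\lambda'g\|_2^2\le\Gamma^2(\|g\|^2+n\|\lambda g\|_2^2)$ for all $g\in H$, and put $\Gamma'=(1+2\Gamma^2)^{1/2}$. Then $\Phi_n(\lambda)\le\Gamma'\Phi_n(\lambda')$ and $R_n(\lambda)\le\Gamma'R_n(\lambda')$. In particular, this holds if $\lambda\ge\lambda'/\Gamma$.*

*Proof.* Division by $\Gamma'$ maps $B_k$ for $\lambda$ into $B_k$ for $\lambda'$. It also preserves admissibility in the same direction, because (2) gives $\|x^\top\mathbf g\|\le|x|$. Regret is positively homogeneous in $g$. ∎

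## 5 Estimation Without a First-Stage Fit

Let $\chi=0$ in case (a), $\chi=1$ in case (b), and $\eta=1/32$. Given $n'\ge0$ observations, proceed as follows.

1. Start from $m_0=\theta_0=0$.
2. For $i=1,\dots,n'$, compute $\hat r_i=Y_i-m_{i-1}(W_i)A_i-\theta_{i-1}(W_i)$ and update
$$m_i=m_{i-1}+\eta\lambda(W_i)S_i\hat r_i\varphi_{W_i},\qquad \theta_i=\theta_{i-1}+\chi\eta\lambda(W_i)^2\hat r_i\varphi_{W_i}.$$
3. Return $\tilde m=(n'+1)^{-1}\sum_{i=0}^{n'}m_i$.

**Lemma 2.** *Under (A1), (A2) and (A4), every fixed $f\in L^2(P_W)$ satisfies*
$$E\big(P_W[\lambda f(\tilde m-m)]\big)^2\le CM^2\|f\|_2^2/(n'+1).$$

*Proof.* Work in $H\times H$, and write $\lambda_i=\lambda(W_i)$. Put
$$z_i=\lambda_i(S_i\varphi_{W_i},\chi\lambda_i\varphi_{W_i}),\qquad x_i=(A_i\varphi_{W_i},\chi\varphi_{W_i}).$$
Let $e_i=(m_i-m,\theta_i-\chi\theta)$ and $r_i=Y_i-m(W_i)A_i-\chi\theta(W_i)$. Then $|r_i|\le3M$, $E(r_iz_i)=0$ in both cases, and
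$$e_i=e_{i-1}-\eta\langle x_i,e_{i-1}\rangle z_i+\eta r_iz_i .$$

Let $L=(P_W[\lambda f\varphi_W],0)$, so that $\|L\|\le\|f\|_2$. Define, backwards in time,
$$U_{n'}=L,\qquad U_{i-1}=L+U_i-\eta\langle z_i,U_i\rangle x_i .$$
Since $\langle U_i,e_i\rangle=\langle U_{i-1}-L,e_{i-1}\rangle+\eta r_i\langle z_i,U_i\rangle$, summation gives
$$\sum_{i=0}^{n'}\langle L,e_i\rangle=\langle U_0,e_0\rangle+\eta\sum_{i=1}^{n'}r_i\langle z_i,U_i\rangle.\tag{3}$$
The vector $U_i$ depends only on observations after the $i$th. The terms of the last sum are therefore orthogonal.

Fix $U=(g,h)$, with $h=0$ in case (a), as holds for every $U_i$. Put $Q(U)=P_W[\lambda^2(g^2+h^2)]$. By (A4),
$$E\langle z_i,U\rangle\langle x_i,U\rangle\ge P_W[\lambda^2(g^2-\tfrac32|gh|+h^2)]\ge Q(U)/4,$$
and $E\langle z_i,U\rangle^2\le2Q(U)$. Also $\|x_i\|^2\le2$ and $\langle L,U\rangle\le\|f\|_2Q(U)^{1/2}$. Writing $Q=Q(U_i)$, we obtain
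$$\begin{aligned}E(\|U_{i-1}\|^2\mid U_i)-\|U_i\|^2&\le2\|f\|_2Q^{1/2}-\eta Q/2+2\|f\|_2^2+8\eta^2Q\\&\le258\|f\|_2^2-Q/256.\end{aligned}$$
Hence $E\|U_0\|^2+\sum_{i\ge1}EQ(U_i)/256\le258(n'+1)\|f\|_2^2$.

As $\|e_0\|^2\le2M^2$, the right side of (3) has second moment at most $CM^2(n'+1)\|f\|_2^2$. The left side is $(n'+1)P_W[\lambda f(\tilde m-m)]$. ∎

## 6 Optimal Regret for an Arbitrary Class of Rules

### 6.1 Shortlists

For a bounded function $t$ of $V$, put $\|t\|_{(k)}=\sup_{g\in B_k}\Psi(t,g)$. For $k'\ge k$ we have $\|t\|_{(k')}\le(k'/k)^{1/2}\|t\|_{(k)}$. Write $\Phi'=\Phi_n(\lambda)+5/n$.

**Lemma 3.** *Any $d,d'\in\mathcal D$ satisfy $\|d-d'\|_{(1)}\le2\Phi'$. For each integer $k\in[\log n,n]$, there is a finite list $\mathcal L_k\subset\mathcal D$ with $\log|\mathcal L_k|\le Ck$ such that:*

1. *for every $g\in B_k$, some $d\in\mathcal L_k$ has $\operatorname{Reg}(d,g)\le\Phi'$;*
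2. *every $d\in\mathcal D$ is within $\|\cdot\|_{(k)}$-distance $\Phi'$ of the convex hull of $\mathcal L_k$.*

*Proof.* Choose $\nu$ satisfying (1) with $\varepsilon=\Phi_n(\lambda)+1/n$.

For $k=1$, two sets of probability at least $2/3$ intersect. Thus one rule is $\varepsilon$-optimal for both $g$ and $-g$. Adding its two regrets gives $\Psi(d-d',g)\le2\varepsilon$.

The operator $P_W[\varphi_W\otimes\varphi_W]$ has trace at most one, so its eigenvalues after the first $n^2$ are at most $n^{-2}$. Cover the unit ball of the leading eigenspace by at most $(3n)^{n^2}$ balls of radius $1/n$. It follows that $B_k$ contains a $4/n$-net for $\|\cdot\|_2$ with at most that many points.

Draw $\lceil(3/2)^k\{n^2\log(3n)+1\}\rceil$ rules independently from $\nu$. By a union bound, with positive probability they include an $\varepsilon$-optimal rule for every net point. Since $\operatorname{Reg}(d,\cdot)$ is 1-Lipschitz for $\|\cdot\|_2$, property 1 follows.

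Property 1 gives $\sup_{g\in B_k}\min_{d'\in\operatorname{conv}\mathcal L_k}\Psi(d-d',g)\le\Phi'$. The function is affine in each argument, $B_k$ is convex, and the mixing weights range over a finite simplex. The minimax theorem yields property 2. ∎

### 6.2 Procedure

Let $k_j=2^j\lceil\log n\rceil$ for $j=0,\dots,J$, where $n/2<k_J\le n$. Fix $d_0\in\mathcal D$ and give it score zero. For $j=0,\dots,J$ and each $d\in\mathcal L_{k_j}$, do the following.

1. Choose a parent $d^-$. For $j=0$ it is $d_0$. Otherwise it is a mixture of $\mathcal L_{k_{j-1}}$ with $\|d-d^-\|_{(k_{j-1})}\le\Phi'$.
2. With $t=d-d^-$ and $k=k_j$, find the Riesz representer $u\in H$ satisfying
$$\Psi(t,g)=\langle u,g\rangle+(n/k)P_W[\lambda^2ug]\quad\text{for all }g\in H.$$
3. Form $b=\lceil C_1k\rceil$ disjoint blocks of $\lfloor n/b\rfloor$ observations, where $C_1$ is a large universal constant. Empty blocks are allowed. Compute $(n/k)P_W[\lambda^2u\tilde m]$ on each block and take the median.
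4. Define the level-$j$ score of $d$ as this median plus the score of its parent. The score of a mixture is the same mixture of scores.

Return a rule $\hat d\in\mathcal L_{k_J}$ with the highest level-$J$ score.

### 6.3 Theoretical Results

**Theorem 1** (Minimax regret for any class). *Assume (A1)–(A4). For every class $\mathcal D$, this procedure satisfies*
$$E\operatorname{Reg}(\hat d,m)\le CM\{\Phi_n(\lambda)+1/n\}\log n.$$
*Moreover, for every distribution of $(W,Z,A)$,*
$$\Phi_n(\pi)/80\le\mathcal R_n(\mathcal D)\le CM\{\Phi_n(\pi)+1/n\}\log n.$$

*Proof.* **Upper bound.** The representer in step 2 satisfies $\|u\|^2+(n/k)\|\lambda u\|_2^2=\|t\|_{(k)}^2$. Hence $|\langle u,m\rangle|\le M\|t\|_{(k)}$.

Apply Lemma 2 with $f=(n/k)\lambda u$, using $\lfloor n/b\rfloor+1\ge n/b$. Each block estimates $\Psi(t,m)$ with root mean squared error at most $CM\|t\|_{(k)}$. By the Chebyshev and Hoeffding inequalities, the median misses by more than twice this bound with probability at most $e^{-b/8}$. For $C_1$ large, a union bound makes all medians at all levels accurate with probability at least $1-1/n$.

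At level zero, $\|t\|_{(k_0)}\le2k_0^{1/2}\Phi'$. At later levels, $\|t\|_{(k_j)}\le\sqrt2\,\Phi'$. Mixing scores does not increase their largest error. Thus every final score is within $CM\Phi'\log n$ of $\Psi(d-d_0,m)$.

Finally, $m/(\sqrt3M)\in B_{k_J}$, so the last list contains a rule with regret at most $\sqrt3M\Phi'$. Regret never exceeds $M$, so the exceptional event contributes at most $M/n$. This proves the first bound. Taking $\lambda=\pi$ bounds the benchmark.

**Lower bound.** For $\|m\|\le1/4$, let $P_m$ keep the distribution of $(W,Z,A)$ and draw
$$Y\mid W,Z,A\ \sim\ \text{Bernoulli}\big(\tfrac12+m(W)\{\Pi-E(A\mid W)\}\big).\tag{4}$$
This satisfies (A1), and $E_0(dP_m/dP_0)^2=1+4\|\pi m\|_2^2$.

Take a learner with worst-case expected regret $r$, and let $\nu$ be the distribution of its output under $P_0^n$. Fix $g\in B_k$, defined with $\lambda=\pi$, and put $m=g/8$. By Markov's inequality, the event $\{\operatorname{Reg}(\hat d,g)\le80r\}$ has $P_m^n$-probability at least $0.9$. By Cauchy–Schwarz, its $P_0^n$-probability is at least
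$$0.81\,(1+4\|\pi m\|_2^2)^{-n}\ge0.81\,e^{-k/16}\ge(2/3)^k.$$
Hence $\varepsilon_k\le80r$ for every $k$. ∎

The constants do not depend on $\mathcal D$. The theorem therefore covers budgets that shrink with $n$, several simultaneous constraints, deterministic rules, and restricted classes such as trees.

## 7 Optimal Regret Under a Cost Constraint

For $\mathcal D_K$ we can remove the logarithm and avoid shortlists. If $R_n(\lambda)=0$, then $g^V=0$ for all $g\in H$ and every rule is optimal. Otherwise fix $0<\varepsilon\le\min\{n^{-1/2},R_n(\lambda)\}$.

### 7.1 Procedure

1. Take orthonormal leading eigenvectors $\mathbf e=(e_1,\dots,e_N)$ of $P_W[\varphi_W\otimes\varphi_W]$. Take enough of them that $\|g\|_2\le\varepsilon\|g\|$ on their orthogonal complement. Put $\ell=\mathbf e^V$ and $J=nP_W[\lambda^2\mathbf e\mathbf e^\top]$.
2. For a matrix $\Sigma\succeq0$, define
$$\Omega=\Sigma(I+J\Sigma)^{-1},\qquad \sigma(v)=\{\ell(v)^\top\Omega\,\ell(v)+\varepsilon^2\}^{1/2}.$$
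Choose $\Sigma$ to maximize $E\sigma(V)$ subject to $\operatorname{tr}\Sigma\le1$.
3. Compute $\tilde m$ from all $n$ observations, and set
$$\hat m(v)=n\,\ell(v)^\top\Omega\,P_W[\lambda^2\mathbf e\,\tilde m].$$
4. Let $\hat d$ maximize $P_W[d\,\hat m]$ over $\mathcal D_K$. This is the usual rule that treats when $\hat m/c_b$ exceeds a nonnegative threshold, randomizing at ties.

Step 2 is a concave maximization, because $\ell^\top\Omega\ell=\min_a\{(\ell-Ja)^\top\Sigma(\ell-Ja)+a^\top Ja\}$. Only step 4 uses the costs or the budget.

### 7.2 Theoretical Results

**Theorem 2** (Minimax regret under a cost constraint). *Assume (A1)–(A4). For every cost function and budget,*
$$E\operatorname{Reg}(\hat d,m)\le E\,P_W|\hat m-m^V|\le CMR_n(\lambda).$$
*Moreover, for every distribution of $(W,Z,A)$,*
$$\kappa^2R_n(\pi)/144\le\mathcal R_n(\mathcal D_K)\le CMR_n(\pi).$$

*Proof.* **Upper bound.** For any feasible $d$, optimality of $\hat d$ gives $\Psi(d-\hat d,m)\le P_W[(d-\hat d)(m^V-\hat m)]$. This proves the first inequality.

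Put $b=(I+J\Sigma)^{-1}\ell$ and $a=\Sigma b=\Omega\ell$. Then
$$\ell=b+Ja,\qquad \ell^\top\Omega\ell=b^\top\Sigma b+a^\top Ja.\tag{5}$$
These identities hold for any vector $\ell$, so $\Omega J\Omega\preceq\Omega$. Also,
$$0\preceq\Omega=\Sigma^{1/2}(I+\Sigma^{1/2}J\Sigma^{1/2})^{-1}\Sigma^{1/2}\preceq\Sigma .$$
Hence $\Omega^{1/2}\mathbf e$ is admissible, and $E\sigma\le R_n(\lambda)+\varepsilon\le2R_n(\lambda)$.

The derivative of $\ell^\top\Omega\ell$ in a direction $\dot\Sigma$ is $b^\top\dot\Sigma b$. For $|y|\le1$, moving $\Sigma$ toward $yy^\top$ cannot increase $E\sigma$. Therefore
$$E\{(b^\top y)^2/\sigma\}\le E(b^\top\Sigma b/\sigma)\le E\sigma .$$
Cauchy–Schwarz now gives $E|b^\top y|\le E\sigma$.

Write $m=y^\top\mathbf e+m_\perp$, with $|y|\le M$ and $\|m_\perp\|_2\le\varepsilon M$. Put $f_v=n\lambda\,a(v)^\top\mathbf e$. By (5), $\|f_v\|_2\le n^{1/2}\sigma(v)$ and
$$\hat m(v)-m^V(v)=P_W[\lambda f_v(\tilde m-m)]+P_W[\lambda f_vm_\perp]-m_\perp^V(v)-b(v)^\top y.$$
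Lemma 2 bounds the mean absolute value of the first term by $CM\sigma(v)$. The second is at most $M\sigma(v)$ in absolute value. The last two have $L^1$ norms at most $\varepsilon M$ and $ME\sigma$. Integrating over $v$ proves the upper bounds.

**Lower bound.** Take $\mathbf g$ admissible for $\pi$, and let $r=E|\mathbf g^V|$. An orthogonal change of coordinates preserves both (2) and $r$, so we may assume that the $g_j$ are orthogonal in $H$.

Draw $x$ uniformly from $[-1,1]^N$ and put $m_x=\delta x^\top\mathbf g$, where $\delta=\kappa/12$. Then $\|m_x\|\le\delta$. Generate the data by (4).

The Bernoulli means lie in $[1/4,3/4]$. By (2), the Fisher information matrix of the sample for $x$ is at most $(16/3)\delta^2I$. For any learner, put $F_v(x)=E_x\hat d(v)$. Since $\operatorname{Var}_x\hat d(v)\le1/4$, the Cramér–Rao inequality gives $|\nabla F_v|\le2\delta$. Integration by parts gives
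$$E\{x_jF_v(x)\}=E\{\tfrac12(1-x_j^2)\,\partial_jF_v(x)\},$$
so $|E\{xF_v(x)\}|\le\delta$. The learner's average gain $E\Psi(\hat d,m_x)$ is therefore at most $\delta^2r$.

On the other hand, the rule $\kappa1\{m_x^V>0\}$ is feasible. For fixed $v$, the variable $\xi=x^\top\mathbf g^V(v)$ is symmetric, with $E\xi^2=|\mathbf g^V(v)|^2/3$ and $E\xi^4\le3(E\xi^2)^2$. Hölder's inequality gives $E|\xi|\ge|\mathbf g^V(v)|/3$. The average optimal gain is thus at least $\kappa\delta r/6$.

The average regret is at least $\kappa\delta r/6-\delta^2r=\kappa^2r/144$. ∎

Two consequences follow. First, $\max_{d\in\mathcal D_K}P_W[d\hat m]$ estimates the optimal gain over no treatment with expected error at most $CMR_n(\lambda)$, uniformly in $K$. Second, taking $\kappa=1$ shows that no estimator of $m^V$ has worst-case $L^1$ risk below $R_n(\pi)/144$. For fixed $\kappa$ and $M$, learning the rule and estimating $m^V$ are equally hard.

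## 8 Explicit Rates

In this section $W=(V,X)$ is uniform on $[0,1]^p\times[0,1]^q$, with $p\ge1$ and $q\ge0$. The space $H$ is the Sobolev space of integer order $s>(p+q)/2$, with its norm scaled to meet (A2). Constants may depend on $s,p,q$.

**Lemma 4.** *Let $Q$ be a cube of side $h$. A polynomial of bounded degree is, in absolute value, at least a fixed multiple of its supremum on at least $7/8$ of $Q$. If $E\subset Q$ and $|E|\ge|Q|/4$, then least squares fitting on $E$ by polynomials of degree below $s$ has a kernel bounded by $C/|Q|$ on $Q\times E$. The fit $\mathcal Pg$ satisfies*
$$\|g-\mathcal Pg\|_{L^2(Q)}\le Ch^s\|D^sg\|_{L^2(Q)}.$$

*Proof.* If the first claim failed, rescaling and compactness would give a nonzero polynomial vanishing on a set of positive measure. That claim implies $\int_EP^2\ge c|Q|\sup_QP^2$ for the polynomials $P$ in question, which bounds the kernel. The fit is therefore bounded on $L^2(Q)$ and reproduces polynomials. The error bound is then the Bramble–Hilbert lemma. ∎

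### 8.1 When the Perfect-Compliance Rate Survives

Put $\beta=p/(2s)$ and $r=2/(1+\beta)$. Define a conditional inverse moment and its weak version,
$$N(v)=E(\lambda^{-r}\mid V=v),\qquad N^\circ(v)=\sup_{t>0}t^{-r}\Pr(\lambda<t\mid V=v).$$
Let $\mathcal I=E\,N(V)^{(1+\beta)/(2+\beta)}$, and define $\mathcal I^\circ$ in the same way from $N^\circ$.

**Theorem 3.** *In this setting, for every measurable $\lambda$ with values in $[0,1]$ and every $n$,*
$$n^{s/(2s+p)}R_n(\lambda)\le C\,\mathcal I^{(4s+p)/(4s+2p)}.$$
*If $\lambda$ is continuous, then, also when $\mathcal I^\circ=\infty$,*
$$\liminf_n n^{s/(2s+p)}R_n(\lambda)\ge c\,(\mathcal I^\circ)^{(4s+p)/(4s+2p)}.$$

For $V=W$, both indices equal $E\lambda^{-4s/(4s+p)}$. At a fixed budget, a continuous strength profile therefore permits the perfect-compliance rate **if and only if** $E\pi^{-4s/(4s+p)}<\infty$. This exponent is below one, whereas the efficiency bound for the average effect involves $E\pi^{-2}$.

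*Proof.* **Upper bound.** Assume $\mathcal I<\infty$ and take an admissible $\mathbf g$. By (2),
$$|P_W[\lambda f\mathbf g]|\le n^{-1/2}\|f\|_2\quad\text{for all }f.\tag{6}$$
Define
$$T=N^{(1+\beta)/(2+\beta)},\qquad u=\lambda^{-r}N^{-1/(2+\beta)},\qquad \tau=(\mathcal I/n)^{1/(1+\beta)}.$$
Then $\iint u=\int T=\mathcal I$ and $\lambda^{-2}=Tu^{1+\beta}$.

Fix $x$. Call a dyadic cube $Q\subset[0,1]^p$ of side $h$ *resolved* if $\tau u(\cdot,x)\le h^{2s}$ on at least $3/4$ of $Q$. Starting at the unit cube, split a cube exactly when it and all its children are resolved. Since $u>0$ almost everywhere, the density theorem shows that this stops at almost every point. Let $h(v,x)$ be the side of the terminal cube containing $v$.

Each terminal cube is unresolved or has an unresolved child, so $|Q|h^{2s}\le C\tau\int_Qu\,dv$. Therefore
$$\iint h(v,x)^{2s}\,dv\,dx\le C\tau\mathcal I.\tag{7}$$

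Let $T_Q$ be the smallest median of $T$ on $Q$, and let $T^*(v)$ be the supremum of $T_Q$ over dyadic cubes containing $v$. The dyadic maximal inequality gives $|\{T^*>y\}|\le2|\{T>y\}|$, so $\int T^*\le2\mathcal I$.

In each resolved terminal cube, fit $\mathbf g(\cdot,x)$ on the set
$$E=\{v\in Q:\tau u(v,x)\le h^{2s},\ T(v)\le T_Q\},$$
which has measure at least $|Q|/4$. If the unit cube is unresolved, use the fit zero. Lemma 4, Cauchy–Schwarz and (7) give
$$\iint|\mathbf g-\mathcal P\mathbf g|\le C(\tau\mathcal I)^{1/2}.$$

On $E$ we have $\lambda^{-2}\le T_Q(h^{2s}/\tau)^{1+\beta}$, and $|Q|=h^{2s\beta}$. For fixed $v$, apply (6) with $\lambda f$ equal to the fitting kernel. This gives
$$\Big|\int\mathcal P\mathbf g(v,x)\,dx\Big|^2\le\frac{C\,T^*(v)}{n\tau^{1+\beta}}\int h(v,x)^{2s}\,dx.$$
Take square roots and integrate. By Cauchy–Schwarz, (7) and $n\tau^{1+\beta}=\mathcal I$, the result is at most $C(\tau\mathcal I)^{1/2}$. Hence $E|\mathbf g^V|\le C(\tau\mathcal I)^{1/2}$, as claimed.

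**Lower bound.** On each dyadic cube of side $2^{-j}$, replace $\lambda$ by its supremum plus $2^{-j}$. This can only decrease $R_n$. By monotone convergence, the resulting indices increase to $\mathcal I^\circ$. It therefore suffices to treat positive step functions, with constants free of $j$.

For each grid cube $Q$ in $v$, there is then a level $t$ such that $N^\circ=|X_Q|t^{-r}$, where $X_Q=\{x:\lambda\le t\}$. Put
$$\tau=(\mathcal I^\circ/n)^{1/(1+\beta)},\qquad h^{2s}=\tau t^{-r}(N^\circ)^{-1/(2+\beta)}.$$
For large $n$, every $h$ is below $2^{-j}$.

Let $\zeta_Q$ be the sum of rescaled copies of one smooth bump, with values in $[0,1]$, on the grid cubes of $Q\times X_Q$. Let $\psi$ range over the real orthonormal trigonometric functions on $Q$ of frequency at most $1/h$. Their number is of order $|Q|h^{-p}$, and the sum of their squares is a constant of order $h^{-p}$. Collect in $\mathbf g$ all the functions
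$$(nt^2|X_Q|)^{-1/2}\psi(v)\zeta_Q(v,x).$$

Orthonormality and disjoint supports give the second condition in (2). Also,
$$\sum_j\|g_j\|^2\le C\sum_Q\frac{|Q|}{nt^2h^{2s+p}}=C,$$
$$E|\mathbf g^V|\ge c\sum_Q|Q|\Big(\frac{|X_Q|}{nt^2h^p}\Big)^{1/2}=c(\tau\mathcal I^\circ)^{1/2}.$$
Dividing $\mathbf g$ by a constant completes the proof. ∎

### 8.2 A First Stage That Changes Sign

In the second simulation design of Toth and van der Laan (2018), the instrument's effect on treatment is proportional to one covariate. Their $V$ is a rounded version of either that covariate or another one. The following is a bounded, unrounded analogue.

**Corollary 1.** *In the setting of this section, suppose $\pi$ lies between two positive multiples of $|W_1-1/2|$. For fixed $M$, costs and budget,*
$$\mathcal R_n(\mathcal D_K)\asymp\begin{cases}n^{-s/(2s+p)}&\text{if }V\text{ contains }W_1,\\ n^{-(2s+1)/(4s+2p+4)}&\text{otherwise.}\end{cases}$$
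*The second rate is strictly slower, since $p<2s$.*

*Proof.* By Theorem 2 and Lemma 1, it suffices to evaluate $R_n(\lambda)$ for $\lambda=|y|$, where $y=W_1-1/2$. In the first case $\mathcal I=\mathcal I^\circ<\infty$, and Theorem 3 applies.

In the second case, put $u=n^{-1/(2s+p+2)}$. For the lower bound, use the functions $(nu^3)^{-1/2}\psi(v)\zeta(y/u)$, with a fixed bump $\zeta$ and trigonometric $\psi$ of frequency at most $1/u$. After division by a constant they form an admissible vector, and $E|\mathbf g^V|\ge cu^{s+1/2}$.

For the upper bound, take any admissible $\mathbf g$. On $|y|\le u$, replace it by its polynomial fit in $y$ from $[u,2u]$. By Lemma 4, this changes $\mathbf g^V$ by at most $Cu^{s+1/2}$ in $L^2$. What remains is a sum of terms
$$\mathbf g_i(v)=\int\omega_i(y)\mathbf g(v,x)\,dx,$$
where $|\omega_i|\le C$, the support of $\omega_i$ lies in $u_i\le|y|\le2u_i$, and $u_i=2^iu$.

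Project $\mathbf g_i$ on piecewise polynomials of mesh $h$. The $L^2$ error is at most $Cu_i^{1/2}h^s$. There are $O(h^{-p})$ orthonormal coefficients, and by (6) each has length at most $C(nu_i)^{-1/2}$. Choosing $h\asymp(nu_i^2)^{-1/(2s+p)}$ gives
$$\|\mathbf g_i\|_2\le Cu_i^{1/2}(nu_i^2)^{-s/(2s+p)}.$$
Because $p<2s$, these bounds decrease geometrically in $i$. Their sum is at most $Cu^{s+1/2}$. ∎

### 8.3 Learning the Direction and Strength

Let $Z$ be binary, with $\rho(1-\rho)\ge c_0$ for a known $c_0>0$. Put $\Delta(W)=\Pi(1,W)-\Pi(0,W)$.

**(C1)** For some integer $\gamma\ge1$, $\Delta$ is $C^{\gamma+1}$ on the closed cube. At each point, some derivative of $\Delta$ of order $0,\dots,\gamma$ is nonzero.

**(C2)** Either $\rho$ is known, or $\theta\in H$ with $\|\theta\|\le M$.

**(C3)** An independent sample supplies $\hat\Delta\in[-1,1]$ and $\hat\rho\in[0,1]$ with uniform errors at most $\varepsilon=n^{-\gamma/(2\gamma+2s)}$. We take $\hat\rho=\rho$ when it is known.

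Condition (C1) holds for every nonzero function analytic near the cube. If $\rho$ and $\Pi(z,\cdot)$ are $C^{\gamma+1}$, local polynomials on $n$ further observations satisfy (C3) with probability tending to one. Indeed, their uniform rate is $(\log n/n)^{(\gamma+1)/(2\gamma+2+p+q)}$ (Stone 1982), which is $o(\varepsilon)$ because $2s>p+q$.

**Theorem 4.** *In the setting of this section, assume (A1)–(A3) and (C1)–(C2), and condition on a sample satisfying (C3). Then (A4) holds with*
$$S=\operatorname{sign}(\hat\Delta)(Z-\hat\rho),\qquad \lambda=\tfrac14c_0|\hat\Delta|\,1\{|\hat\Delta|\ge8\varepsilon/c_0\}.$$
*For large $n$, $\Phi_n(\lambda)\le C\Phi_n(\pi)$ and $R_n(\lambda)\le CR_n(\pi)$. Here $C$ may depend on $\Delta$, $\gamma$ and $c_0$, but not on the class of rules.*

*Proof.* Where $\lambda>0$, the signs of $\Delta$ and $\hat\Delta$ agree, $|\Delta|\ge|\hat\Delta|/2$, and $\varepsilon\le\lambda/2$. Thus $E(SA\mid W)\ge c_0|\Delta|-\varepsilon\ge\lambda$. Also $|S|\le1$ and $|E(S\mid W)|\le\lambda/2$, and this conditional mean is zero if $\rho$ is known. This proves (A4).

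Let $G=\{|\Delta|\ge9\varepsilon/c_0\}$. On $G$, both $\pi$ and $\varepsilon$ are at most $C\lambda$. Off $G$, $\pi\le C\varepsilon$.

On a cube of small side $h$, (C1) and compactness show that the degree-$\gamma$ Taylor polynomial of $\Delta$ has supremum at least $ch^\gamma$ in absolute value. The remainder is $O(h^{\gamma+1})$. By Lemma 4, $G$ fills at least half of each cube in a suitable grid of side $h\asymp\varepsilon^{1/\gamma}$. Fitting on those parts gives
$$\|g\|_2^2\le C\|g1_G\|_2^2+Ch^{2s}\|g\|^2.$$
Consequently,
$$n\|\pi g\|_2^2\le Cn\|\lambda g\|_2^2+Cn\varepsilon^{2+2s/\gamma}\|g\|^2.$$
Since $n\varepsilon^{2+2s/\gamma}=1$, Lemma 1 completes the proof. ∎

## 9 Discussion

For effects in a bounded-kernel RKHS ball and a known covariate distribution, we have characterized the regret of allocating treatment with an instrument. The answer depends on the instrument only through $\operatorname{Var}\{E(A\mid Z,W)\mid W\}$, the quantity whose positivity Toth and van der Laan assumed for identification. Knowing the first stage exactly is worth little more than having an instrument $S$ and a good lower bound as in (A4). The gain is at most a constant factor at a fixed budget, and at most a logarithmic factor, plus $(\log n)/n$, for an arbitrary class.

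Several gaps remain. The procedure in Theorem 1 may use exponentially long lists, and we do not know whether its logarithm is necessary. Theorem 2 leaves a factor $\kappa^2$ between its bounds, so very small budgets are covered sharply only up to the logarithm of Theorem 1. When $V\ne W$, Theorem 3 does not settle profiles with $\mathcal I^\circ<\infty=\mathcal I$. The benchmark leaves $\theta$ unrestricted, and the extra smoothness in (A4)(b) may permit lower regret. Margin conditions may do the same.
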